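# Polynomial-time identification of orthonormal transform coders of bounded dynamic range under adversarial distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The blocks produced by a transform decoder lie on a lattice, but any further processing moves them off it. We study the recovery of an unknown $N$-dimensional orthonormal transform, and of its step sizes, from such processed blocks. We make three assumptions. The step sizes lie in a fixed interval $[1,\kappa]$. The decoded blocks are independent, identically distributed and sub-Gaussian with parameter $\sigma$. Each quantization index retains some randomness of its own, as it does when the source has a white noise floor. The indices within a block need be neither independent nor sparse. The processing is arbitrary, provided that its mean squared error per sample is at most $\eta^2$, where $\eta$ is below a constant that depends on neither $N$ nor $\sigma$. With $N^{O(\sigma^2+\log(1/\eta))}$ blocks and operations, we recover the basis vectors and step sizes with mean squared error $O(\eta)$. If the distortion is at most $\eta^2$ in every direction, the same bound holds for each basis vector. We also show that statistical query algorithms need $N^{\Omega(\sigma^2)}$ queries or precision $N^{-\Omega(\sigma^2)}$.

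## I. INTRODUCTION

A transform coder splits a signal into blocks of $N$ samples, expands each block in a basis, and rounds the coefficients. Rounding leaves a footprint that is widely used in multimedia forensics. When the transform is known, the footprint reveals that compression took place and which step sizes were used [1][2]. In three dimensions, it has also been used to estimate an unknown color transform [3].

Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro [4] asked for a general theory in which the transform is unknown as well. They showed that slightly more than $N$ exact decoded blocks typically determine the underlying lattice. Their motivation was to reverse-engineer processing chains, and they left open the case that such chains produce, in which later operations perturb the blocks. In [5] they applied their method to chains of two coders and validated it experimentally.

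Two obstacles arise when $N$ is large. First, integer relations are fragile. Methods that learn discrete structure by lattice reduction are known to tolerate only exponentially small noise [6][7]. Second, a lattice is not yet a transform. For equal step sizes, finding the orthogonal basis amounts to recognizing a rotation of $\mathbb Z^N$, for which we know of no polynomial-time algorithm [8].

Statistical methods avoid both obstacles by modeling the coefficients. Independent component analysis assumes that they are independent [9][10], and dictionary learning assumes that they are sparse [11][12][13]. The coefficients of a source with memory need have neither property.

In this paper we show that quantization can take the place of these models. Consider an orthonormal coder with step sizes in $[1,\kappa]$. Suppose that its blocks are i.i.d. and $\sigma$-sub-Gaussian, and that its indices satisfy the non-degeneracy condition of Section II. Let $\eta$ be below a constant independent of $N$ and $\sigma$. We prove the following.

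- After any processing with mean squared error at most $\eta^2$ per sample, the coder is identified with mean squared error $O(\eta)$, using $N^{O(\sigma^2+\log(1/\eta))}$ blocks and operations. The processing may be designed by an adversary who knows the coder (Theorem 5.5).
- If the distortion is at most $\eta^2$ in every direction, every basis vector and step size is found with squared error $O(\eta)$ (Theorem 5.6). Without distortion, they are found exactly in time $N^{O(\sigma^2)}$ (Corollary 5.7).
- A distortion of $\eta=1/2$ can erase the footprint. At any fixed $\eta>0$, statistical query algorithms need an exponent of order $\sigma^2$ (Section VI).

To our knowledge, these are the first polynomial-time guarantees at fixed $\sigma$ that tolerate a constant fraction of the step size as noise without assuming independent or sparse coefficients. The exponents are large, so the results settle a question of complexity and do not provide a practical tool.

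The method searches for short vectors whose inner products with the blocks are almost integers. Its main ingredient is a sum-of-squares proof, of degree independent of $N$, that such vectors are close to the dual lattice (Lemma 5.1). A fourth-moment objective then separates the basis vectors from their integer combinations.

Several tools come from earlier work. We use the certificate for sub-Gaussian moments of Diakonikolas, Hopkins, Pensia and Tiegel [14]. Rounding by Gaussian contractions under a spectral constraint is due to Ma, Shi and Steurer [12], and its combination with spectral truncation to Schramm and Steurer [13]. The lower bound follows the moment-matching method of Diakonikolas, Kane and Stewart [15], with a distribution close to those studied by Bruna, Regev, Song and Tang [16].

Section II states the problem and Section III reviews sums of squares. Section IV describes the algorithms, which are analyzed in Section V. Section VI proves the lower bounds and Section VII concludes.

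## II. PROBLEM STATEMENT

Let $\mathbf w_1,\dots,\mathbf w_N$, $N\ge2$, be the rows of an orthonormal matrix $\mathbf W$. We choose units so that the step sizes satisfy $1\le\Delta_i\le\kappa$. A decoded block is

$$\tilde{\mathbf x}=\sum_{i=1}^N\Delta_iq_i\mathbf w_i,\qquad \mathbf q\in\mathbb Z^N .$$

A uniform quantizer applied to a source block $\mathbf x$ gives $q_i=\mathrm{round}(\langle\mathbf w_i,\mathbf x\rangle/\Delta_i)$. We allow any rule for choosing the indices, including dead zones, under two assumptions.

**(A1) Dynamic range.** For some $\sigma\ge1$, all $\mathbf v$ and all $k\ge1$,
$$(\mathbb E|\langle\mathbf v,\tilde{\mathbf x}\rangle|^k)^{1/k}\le\sigma\sqrt k\,\|\mathbf v\| .$$

**(A2) Activity.** The indices can be generated as $q_i=q_i^\circ+b_i\mathbf 1\{i\in A\}$. Here $\mathbf q^\circ\in\mathbb Z^N$ and $A\subseteq\{1,\dots,N\}$ have any joint law with $\Pr(i\in A)\ge\rho>0$ for all $i$. The $b_i$ are fair bits, independent of each other and of $(\mathbf q^\circ,A)$.

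Some condition like (A2) is needed, since an index that is always zero reveals nothing about its step size. Both assumptions hold for familiar sources with memory. Let $\Phi$ be the standard normal distribution function.

*Lemma 2.1:* Let the quantizer be uniform.

(i) If $\mathbf x=\mathbf x_0+\nu\mathbf n$, with $\mathbf x_0$ arbitrary and $\mathbf n$ an independent standard Gaussian vector, then (A2) holds with $\rho=2\Phi(-\kappa/(2\nu))$.

(ii) If $\mathbf x$ is any mixture of centered Gaussians with covariances between $\nu^2\mathbf I$ and $s^2\mathbf I$, then (A1) also holds, with $\sigma=O((s+\kappa)(1+\kappa/\nu))$.

*Proof:* Given a law $(p_m)$ on $\mathbb Z$, assign weight $\min(p_m,p_{m+1})$ to the uniform law on $\{m,m+1\}$. This uses mass at most $p_m$ at each $m$. Hence a variable $q$ with this law can be generated as $q^\circ+b$ with probability

$$\sum_m\min(p_m,p_{m+1})=1-\mathrm{TV}(q,q+1),\tag{1}$$

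and as $q^\circ$ otherwise. Given $\mathbf x_0$, the indices are independent. Moreover, $\mathrm{TV}(q_i,q_i+1)$ is at most the total variation distance between $\mathcal N(0,\nu^2)$ and $\mathcal N(\Delta_i,\nu^2)$. This proves (i).

Both assumptions are preserved by mixtures, so in (ii) we may take $\mathbf x=\mathbf x_0+\nu\mathbf n$ with $\mathbf x_0$ centered Gaussian. Given $\mathbf x_0$, the coefficients of $\tilde{\mathbf x}-\mathbb E[\tilde{\mathbf x}|\mathbf x_0]$ are independent, centered and $O(\nu+\kappa)$-sub-Gaussian. The map $\mathbf x_0\mapsto\mathbb E[\tilde{\mathbf x}|\mathbf x_0]$ is odd. It is also $(1+\kappa/\nu)$-Lipschitz, because on each coefficient it is the identity plus a Gaussian smoothing of a function bounded by $\kappa/2$. Gaussian concentration gives (A1). ∎

Let $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_P$ be independent copies of $\tilde{\mathbf x}$. We observe $\mathbf z_j=\tilde{\mathbf x}_j+\mathbf e_j$. The errors may depend in any way on the coder and on all the blocks. We consider two bounds on their size:

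$$\textbf{(D1)}\quad\frac1P\sum_j\min\Big(\frac{\|\mathbf e_j\|^2}{N},1\Big)\le\eta^2,\qquad\qquad\textbf{(D2)}\quad\frac1P\sum_j\mathbf e_j\mathbf e_j^T\preceq\eta^2\mathbf I .$$

Condition (D1) holds whenever the mean squared error per sample is at most $\eta^2$. For example, it holds after any cascade of orthonormal uniform coders whose largest step sizes sum to at most $2\eta$. It also holds when a fraction $\eta^2$ of the blocks is replaced arbitrarily.

Given the $\mathbf z_j$ and the bounds $\kappa,\rho,\sigma,\eta$, we seek unit vectors $\hat{\mathbf w}_i$ and step sizes $\hat\Delta_i$. Order and signs cannot be recovered. We therefore put $\mathrm{dist}(\mathbf v,\mathbf w)=\min_\pm\|\mathbf v\pm\mathbf w\|$ and measure, after relabeling the output,

$$\varepsilon_i=\mathrm{dist}(\hat{\mathbf w}_i,\mathbf w_i)+|\hat\Delta_i-\Delta_i| .$$

Throughout Sections III–V we assume

$$0<\eta\le1/K,\qquad d=\lceil K(\sigma^2+\log(1/\eta))\rceil,\qquad P\ge N^{Kd},\tag{2}$$

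where $K=K(\kappa,\rho)$ is sufficiently large. The constants $C,C_1,C_2$ depend only on $\kappa$ and $\rho$, and not on the choice of $K$. The value of $C$ may change from line to line.

## III. BACKGROUND ON SUMS OF SQUARES

For real polynomials in $\mathbf u\in\mathbb R^N$, we write $F\preccurlyeq G$ if

$$G-F=s_0+(1-\|\mathbf u\|^2)s_1,$$

where $s_0,s_1$ are sums of squares and both terms have degree at most $4d+2$.

A *pseudo-measure* is a linear functional $L$ on polynomials of degree at most $4d+2$ such that $F\preccurlyeq G$ implies $L(F)\le L(G)$. Integration against a finite measure on the unit ball is an example. Pseudo-measures are described by semidefinite constraints of size $N^{O(d)}$. As is customary, we treat bounded semidefinite programs and eigenvalue problems as solvable in polynomial time and ignore numerical rounding.

For a polynomial $F$ with complex coefficients, $|F|^2$ means $(\mathrm{Re}\,F)^2+(\mathrm{Im}\,F)^2$. We use the following standard facts whenever the degrees permit.

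**(S1)** A relation $F\preccurlyeq G$ may be multiplied by a sum of squares.

**(S2)** A valid inequality between quadratic forms, such as Bessel's inequality, holds with $\preccurlyeq$ when polynomials are substituted for the variables. So does the Cauchy–Schwarz inequality, by Lagrange's identity. In particular, $\langle\mathbf v,\mathbf u\rangle^2\preccurlyeq\|\mathbf v\|^2$.

**(S3)** Nonnegative univariate polynomials, and nonnegative homogeneous polynomials in two variables, are sums of squares. A polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ equals $s_0+(1-t^2)s_1$, with $s_0,s_1$ sums of squares and both terms of degree at most $2k$ [17]. Thus an inequality on $[-1,1]$ holds with $\preccurlyeq$ at $t=\langle\mathbf w,\mathbf u\rangle$, for any unit vector $\mathbf w$.

**(S4)** We have $L(FG)^2\le L(F^2)L(G^2)$, and $|L(F)|\le L(1)$ for every monomial $F$.

We also need two published results. The first is [14, Theorem 1.6], applied to $\tilde{\mathbf x}$ multiplied by an independent random sign. It states that, for an absolute constant $C_0$ and every even $k$, (A1) implies that

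$$(C_0\sigma\sqrt k)^k\|\mathbf u\|^k-\mathbb E\langle\mathbf u,\tilde{\mathbf x}\rangle^k\quad\text{is a sum of squares.}\tag{3}$$

The second [18, Theorem 4.1.1] states that, for symmetric $N\times N$ matrices $\mathbf B_a$ and independent standard Gaussians $G_a$,

$$\mathbb E\Big\|\sum_aG_a\mathbf B_a\Big\|\le\Big\|\sum_a\mathbf B_a^2\Big\|^{1/2}\sqrt{2\log(2N)} .\tag{4}$$

Matrix norms are operator norms unless marked $F$ for Frobenius. We view a symmetric 4-tensor $\mathbf T$ as a multilinear form and write $\mathbf T[\mathbf v]=\mathbf T(\mathbf v,\cdot,\cdot,\cdot)$.

## IV. ALGORITHMS FOR TRANSFORM IDENTIFICATION

### A. A convex measure of the footprint

The vector $\mathbf w_i/\Delta_i$ has an integer inner product with every decoded block. To relax this property, we split a pseudo-measure according to the integer that is guessed for a block, and allow one part to abstain. The *misfit* of $L$ on $\mathbf z$ is

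$$\ell(L,\mathbf z)=\min\Big\{L_*(1)+\sum_{m=-P}^{P}L_m\big((\langle\mathbf u,\mathbf z\rangle-m)^2\big)\Big\},\tag{5}$$

where the minimum is over all decompositions $L=L_*+\sum_mL_m$ into pseudo-measures. Define

$$\mathcal F_n=\Big\{L:\ L(\|\mathbf u\|^2)=n,\quad L(1)\le\kappa^2n,\quad\frac1P\sum_j\ell(L,\mathbf z_j)\le\kappa^2\eta^2n\Big\}.$$

Linear optimization over $\mathcal F_n$ is a semidefinite program of size $P^{O(1)}$. Integer combinations of the $\mathbf w_i/\Delta_i$ may also have small misfit. We suppress them by minimizing $L(\|\mathbf u\|^4)$.

### B. Extracting the basis vectors

Given $L$, put $\mathbf H=L(\mathbf u\mathbf u^T)$ and $\mathbf T=L(\mathbf u^{\otimes4})$. The function `candidates`$(L)$ builds a list as follows. For each eigenvalue $h$ of $\mathbf H$, let $\boldsymbol\Pi$ project onto the eigenspaces with eigenvalue at most $h$. For each of $P$ independent $N\times N$ standard Gaussian matrices $\mathbf G$, add a top unit eigenvector of $\boldsymbol\Pi\,L\big((\mathbf u^T\mathbf G\mathbf u)\mathbf u\mathbf u^T\big)\boldsymbol\Pi$ to the list.

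Under (D1), the errors can be large in a few directions. Algorithm 1 limits their influence by seeking all basis vectors at once, under the constraint $\mathbf H=\mathbf I$. Let $\alpha=10^{-4}\kappa^{-6}$.

**ALGORITHM 1:** Identification under (D1)

1) Find $L\in\mathcal F_N$ that minimizes $L(\|\mathbf u\|^4)$ subject to $\mathbf H=\mathbf I$.
2) For each $\mathbf v_0$ in `candidates`$(L)$, perform steps 3 and 4.
3) Starting at $\mathbf v_0$, iterate $\mathbf v\leftarrow\mathbf T(\mathbf v,\mathbf v,\mathbf v,\cdot)/\|\mathbf T(\mathbf v,\mathbf v,\mathbf v,\cdot)\|$ a total of $d$ times, discarding $\mathbf v_0$ if a denominator vanishes. Put $\lambda=\mathbf T(\mathbf v,\mathbf v,\mathbf v,\mathbf v)$.
4) Accept $\mathbf v$, with step size $\lambda^{-1/2}$, if both tests hold:
   - (a) $\mathrm{dist}(\mathbf v,\mathbf v_0)\le1/(6\kappa)$, $\ \lambda\ge1/(2\kappa^2)$, and $\|\mathbf T[\mathbf v]-\lambda\mathbf v^{\otimes3}\|_F\le\alpha$;
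   - (b) the projection of $\mathbf v$ on the span of the accepted vectors has norm at most $\alpha$.
5) Complete the output to $N$ pairs with arbitrary unit vectors and step size 1.

Under (D2), we find one vector at a time, roughly in order of decreasing step size. The constant $C_2$ is specified in Section V-E.

**ALGORITHM 2:** Identification under (D2)

Repeat $N$ times:

1) Let $\mathcal G$ be the set of $L\in\mathcal F_1$ with $L\big((\frac1{8\kappa^2}-\langle\hat{\mathbf w},\mathbf u\rangle^2)\mathbf u\mathbf u^T\big)\succeq0$ for every $\hat{\mathbf w}$ already output.
2) Find $L\in\mathcal G$ that minimizes $L(\|\mathbf u\|^4)$, and let $\omega$ be the minimum.
3) Find $\mathbf v$ in `candidates`$(L)$ and $L'\in\mathcal G$ with $L'(\|\mathbf u\|^4)\le\omega+2C_2\eta$ and $L'(\langle\mathbf v,\mathbf u\rangle^2)\ge0.9$.
4) Output a top unit eigenvector of $L'(\mathbf u\mathbf u^T)$, with step size $\omega^{-1/2}$.

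Both algorithms take time $P^{O(1)}$.

## V. ANALYSIS

We use the coordinates $u_i=\langle\mathbf w_i,\mathbf u\rangle$ and put $\lambda_i=\Delta_i^{-2}\in[\kappa^{-2},1]$.

### A. The footprint inequality

Define the polynomials

$$f(t)=\sum_{k=0}^d\frac{(2\pi\mathrm it)^k}{k!},\qquad g(t)=|f(t)-1|^2,\qquad\tau(t)=\sum_{k=d}^{2d}\Big(\frac{35t}{k}\Big)^{2k}.$$

Both $g$ and $\tau$ are sums of squares. For real $t$, Taylor's theorem gives $|f(t)-e^{2\pi\mathrm it}|\le(2\pi|t|)^{d+1}/(d+1)!$, and the square of this bound is at most $\tau(t)/2$. Let $\|t\|_{\mathbb Z}$ be the distance from $t$ to $\mathbb Z$. It follows that

$$8\|t\|_{\mathbb Z}^2-\tau(t)\le g(t)\le8\sin^2(\pi t)+\tau(t).\tag{6}$$

By (2), we may assume $d\ge\max(160,70\kappa)$ and $2^{-d}\le\eta^2$. For $|t|\le1$ we then have

$$\tau(\Delta_it)\le2^{-d}t^2,\qquad g(\Delta_it)\le80\kappa^2t^2.\tag{7}$$

Since $d\ge K\sigma^2$, (3) gives

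$$\mathbb E\,\tau(\langle\mathbf u,\tilde{\mathbf x}\rangle)\preccurlyeq\sum_{k=d}^{2d}\big(35C_0\sigma\sqrt{2/k}\big)^{2k}\le2^{-d}.\tag{8}$$

The next lemma says that if $\langle\mathbf u,\tilde{\mathbf x}\rangle$ is usually near an integer, then the vector $(\Delta_iu_i)_i$ is near $\mathbb Z^N$ in Euclidean norm. Its constant does not grow with $N$ or $\sigma$.

*Lemma 5.1:* Every pseudo-measure $L$ satisfies

$$\sum_{i=1}^NL\big(g(\Delta_iu_i)\big)\le\frac{500\kappa^2}{\rho}\Big(L\big(\mathbb E\,g(\langle\mathbf u,\tilde{\mathbf x}\rangle)\big)+2^{-d}L(1)\Big).$$

*Proof:* We first bound $R(a,y)=f(a)f(y)-f(a+y)$. Its terms are $(2\pi\mathrm i)^{j+k}a^jy^k/(j!\,k!)$ with $j,k\le d<j+k$, and each has $j\ge1$. Thus $R=a\sum_{k=d}^{2d-1}R_k$, where $R_k$ is homogeneous of degree $k$ and

$$|R_k(a,y)|\le\frac{(4\pi)^{k+1}}{(k+1)!}\max(|a|,|y|)^k.$$

As $d\ge160$ and $4\pi e<35$, we get $d\,|R_k|^2\le(35/k)^{2k}(a^{2k}+y^{2k})$. The difference of the two sides is a sum of squares by (S3). By (S2), for any linear forms $a,y$ in $\mathbf u$,

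$$|R(a,y)|^2\preccurlyeq a^2\big(\tau(a)+\tau(y)\big).\tag{9}$$

Now condition on $(\mathbf q^\circ,A)$, and let $\mathbb E_b$ average over the bits. Put $X=\langle\mathbf u,\tilde{\mathbf x}\rangle$ and $t_i=\Delta_iu_i$. For $i\in A$, let $X_i$ be $X$ with $b_i$ set to zero. If $h$ is a sum of squares, then

$$\mathbb E_bh(X_i)\preccurlyeq2\,\mathbb E_bh(X).\tag{10}$$

Define

$$\partial_i=\mathbb E_b[f(X_i+t_i)-f(X_i)]=2\,\mathbb E_b[(2b_i-1)(f(X)-1)].$$

The functions $2b_i-1$ are orthonormal, so Bessel's inequality gives

$$\sum_{i\in A}|\partial_i|^2\preccurlyeq4\,\mathbb E_bg(X).\tag{11}$$

By the definition of $R$,

$$f(t_i)-1=\partial_i-(f(t_i)-1)\,\mathbb E_b[f(X_i)-1]+\mathbb E_bR(t_i,X_i).$$

Take squared moduli. Using (S2) and (9), and then (7) and (10), we obtain

$$\begin{aligned}g(t_i)&\preccurlyeq3|\partial_i|^2+3g(t_i)\,\mathbb E_bg(X_i)+3t_i^2\big(\tau(t_i)+\mathbb E_b\tau(X_i)\big)\\&\preccurlyeq3|\partial_i|^2+\kappa^2u_i^2\big(480\,\mathbb E_bg(X)+3\cdot2^{-d}+6\,\mathbb E_b\tau(X)\big).\end{aligned}$$

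All degrees are at most $4d+2$. Summing over $i\in A$, with (11) and $\sum_{i\in A}u_i^2\preccurlyeq1$, gives

$$\sum_{i\in A}g(t_i)\preccurlyeq\kappa^2\big(492\,\mathbb E_bg(X)+3\cdot2^{-d}+6\,\mathbb E_b\tau(X)\big).$$

Apply $L$ and average over $(\mathbf q^\circ,A)$. The claim follows from $\Pr(i\in A)\ge\rho$ and (8). ∎

### B. From the observed blocks to the coder

*Lemma 5.2:* With probability at least $0.98$, all indices of the $P$ blocks lie in $[-P,P]$ and, for $h\in\{g,\tau\}$ and every pseudo-measure $L$,

$$\Big|\frac1P\sum_jL\big(h(\langle\mathbf u,\tilde{\mathbf x}_j\rangle)\big)-L\big(\mathbb E\,h(\langle\mathbf u,\tilde{\mathbf x}\rangle)\big)\Big|\le2^{-d}L(1).$$

*Proof:* By Markov's inequality, the first claim fails with probability at most $2\sigma^2N/P\le0.01$.

The coefficient of $t^k$ in $h$ is at most $70^k/k!$ in absolute value. The expansion of $\langle\mathbf u,\tilde{\mathbf x}\rangle^k$ has $N^k$ terms. By Hölder's inequality and (A1), each random coefficient has $L^2$ norm at most $(\sigma\sqrt{2k})^k$. Consider the difference between the empirical and the expected polynomial. The expected sum of the absolute values of its coefficients is at most

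$$P^{-1/2}\sum_{k\le4d}\frac{(70N\sigma\sqrt{8d})^k}{k!}\le P^{-1/2}N^{4d}e^{200d}.$$

By (2) and Markov's inequality, with probability $0.99$ this sum is at most $2^{-d}$ for both choices of $h$. Now use (S4). ∎

We assume this event from now on. It does not involve the errors $\mathbf e_j$.

Let $L^{(i)}(F)=\Delta_i^2F(\mathbf w_i/\Delta_i)$. This pseudo-measure satisfies

$$L^{(i)}(1)\le\kappa^2,\qquad L^{(i)}(\mathbf u\mathbf u^T)=\mathbf w_i\mathbf w_i^T,\qquad L^{(i)}(\|\mathbf u\|^4)=\lambda_i.$$

Assigning it to the true index in (5) costs $\langle\mathbf w_i,\mathbf e_j\rangle^2$. Hence $L^{(i)}\in\mathcal F_1$ under (D2). Likewise, the misfit of $\sum_iL^{(i)}$ on $\mathbf z_j$ is at most $\min(\|\mathbf e_j\|^2,\kappa^2N)$. Hence $\sum_iL^{(i)}$ is feasible in Algorithm 1 under (D1).

For any pseudo-measure $L$, put

$$p_i=L(u_i^2),\qquad a_i=L(u_i^4)-\lambda_ip_i,\qquad S_i=\sum_{k\ne i}L(u_i^2u_k^2)\ge0.$$

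Then

$$L(\|\mathbf u\|^4)=\sum_i(\lambda_ip_i+a_i+S_i).\tag{12}$$

The only terms that can be negative are the $a_i$. The next lemma bounds them.

*Lemma 5.3:* Let $L\in\mathcal F_n$. Suppose either that (D1) holds, $n=N$ and $\mathbf H=\mathbf I$, or that (D2) holds and $n=1$. Then

$$\sum_i\max(-a_i,0)\le C_1\eta n.$$

*Proof:* By (6), for all real $t$ and integers $m$,

$$g(t)\le8+\tau(t),\qquad g(t)\le8\pi^2(t-m)^2+\tau(t).$$

Substitute $t=\langle\mathbf u,\tilde{\mathbf x}_j\rangle$, and note that $(t-m)^2\preccurlyeq2(\langle\mathbf u,\mathbf z_j\rangle-m)^2+2\langle\mathbf u,\mathbf e_j\rangle^2$. In an optimal decomposition (5), apply the first inequality to $L_*$ and the second to $L_m$. Alternatively, apply the first to all of $L$. The better of the two bounds gives

$$L(g(t))\le16\pi^2\Big(\ell(L,\mathbf z_j)+\min\big\{L(\langle\mathbf u,\mathbf e_j\rangle^2),L(1)\big\}\Big)+L(\tau(t)).$$

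Under either hypothesis, the minimum has average at most $\kappa^2\eta^2n$ over $j$. Lemma 5.2 and (8) now give $L(\mathbb E\,g(\langle\mathbf u,\tilde{\mathbf x}\rangle))\le C\eta^2n$. By Lemma 5.1,

$$\sum_iL(g(\Delta_iu_i))\le C\eta^2n.\tag{13}$$

Next, for $|t|\le1$ put $s=\Delta_i|t|$, so that $\lambda_it^2-t^4=\lambda_it^2(1-s^2)$. If $s\le1/2$, this is at most $\|s\|_{\mathbb Z}^2$. If $1/2\le s\le1$, it is at most $2|t|\,\|s\|_{\mathbb Z}$. If $s\ge1$, it is nonpositive. In all three cases, by (6) and (7),

$$\lambda_it^2-t^4\le\eta t^2+\|s\|_{\mathbb Z}^2/\eta\le2\eta t^2+g(\Delta_it)/\eta .$$

By (S3), $-a_i\le2\eta p_i+L(g(\Delta_iu_i))/\eta$. The right side is nonnegative. Sum over $i$ and use (13). ∎

### C. Probability of finding a good candidate

Let $\boldsymbol\Pi$ be an orthogonal projector with $\boldsymbol\Pi\mathbf H\boldsymbol\Pi\preceq h\mathbf I$. For any 3-tensor $\mathbf Y$, (S1) and (S2) give $\mathbf Y(\mathbf u,\mathbf u,\boldsymbol\Pi\mathbf u)^2\preccurlyeq\sum_{a,b}\langle\mathbf Y_{ab\cdot},\boldsymbol\Pi\mathbf u\rangle^2$. By (S4),

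$$\big|L\big(\langle\boldsymbol\Pi\mathbf v,\mathbf u\rangle\,\mathbf Y(\mathbf u,\mathbf u,\boldsymbol\Pi\mathbf u)\big)\big|\le h\,\|\mathbf v\|\,\|\mathbf Y\|_F.\tag{14}$$

*Lemma 5.4:* Let $\theta\in(0,1/10]$ be a constant depending only on $\kappa$. Let $\mathbf w$ be a unit vector with $p=\mathbf w^T\mathbf H\mathbf w>0$. Suppose that

$$\|\mathbf T(\mathbf w,\mathbf w,\cdot,\cdot)-\mu\mathbf w\mathbf w^T\|\le\theta\mu\quad\text{for some }\mu\ge p/(2\kappa^2).$$

Then, with probability at least $1-1/(100N)$, `candidates`$(L)$ contains a vector $\mathbf v$ with $\mathrm{dist}(\mathbf v,\mathbf w)\le10\theta$.

*Proof:* Let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf H$ with eigenvalue at most $h=p/\theta^2$. Then $\|\mathbf w-\boldsymbol\Pi\mathbf w\|\le\theta$. In particular $\boldsymbol\Pi\ne0$, so it is one of the projectors tried.

Let $\mathbf M(\mathbf G)=\sum_{a,b}G_{ab}\mathbf B_{ab}$ be the matrix formed by `candidates`, where $\mathbf B_{ab}=\boldsymbol\Pi L(u_au_b\mathbf u\mathbf u^T)\boldsymbol\Pi$. Inequality (14) says that $\|\sum\mathbf B_{ab}^2\|\le h^2$.

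Write $\mathbf G=t\,\mathbf w\mathbf w^T+\mathbf G'$, with $t$ standard Gaussian and independent of $\mathbf G'$. By Jensen's inequality and (4),

$$\mathbb E\|\mathbf M(\mathbf G')\|\le\mathbb E\|\mathbf M(\mathbf G)\|\le h\sqrt{2\log(2N)}.$$

Therefore, with probability at least $N^{-C}$, both

$$\|\mathbf M(\mathbf G')\|\le2h\sqrt{2\log(2N)}\qquad\text{and}\qquad t\ge4\kappa^2\theta^{-3}\sqrt{2\log(2N)}$$

hold. On this event, $\|\mathbf M(\mathbf G)/(t\mu)-\mathbf w\mathbf w^T\|\le4\theta$. Here $\mathbf G'$ contributes $\theta$, the hypothesis contributes $\theta$, and the projection contributes $2\theta$. A top eigenvector then has a component of norm at most $4\theta/(1-4\theta)$ orthogonal to $\mathbf w$, which gives the stated distance. The $P$ independent trials give the stated probability. ∎

### D. Identification under a bound on the mean distortion

*Theorem 5.5:* Assume $1\le\Delta_i\le\kappa$, (A1), (A2), (2) and (D1). With probability at least $0.9$, the output of Algorithm 1 satisfies

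$$\frac1N\sum_i\varepsilon_i^2\le C\eta .$$

*Proof:* **Step 1: the tensor is nearly diagonal.** All $p_i$ equal 1, and optimality gives $L(\|\mathbf u\|^4)\le\sum_i\lambda_i$. By (12) and Lemma 5.3,

$$\sum_i(|a_i|+S_i)\le2C_1\eta N.$$

For any matrix $\mathbf B$ we have $L((\mathbf u^T\mathbf B\mathbf u)^2)\le L(\|\mathbf B\mathbf u\|^2)=\|\mathbf B\|_F^2$. By (S4), it follows that $\|L(u_iu_k\mathbf u\mathbf u^T)\|_F^2\le L(u_i^2u_k^2)$.

Let $\mathbf T_0=\sum_i\lambda_i\mathbf w_i^{\otimes4}$. In an off-diagonal entry, the first index differs from one of the other three. Since also $|a_i|\le1$,

$$\|\mathbf T-\mathbf T_0\|_F^2\le\sum_i(a_i^2+3S_i)\le C\eta N.$$

Put $\zeta(\mathbf v)=\|\mathbf T[\mathbf v]-\mathbf T_0[\mathbf v]\|_F$ and $\zeta_i=\zeta(\mathbf w_i)$. By (14), $\|\mathbf T[\mathbf v]\|_F\le\|\mathbf v\|$. Thus $\zeta$ is a seminorm with $\zeta(\mathbf v)\le2\|\mathbf v\|$, and

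$$\sum_k\zeta(\mathbf y_k)^2\le C\eta N\quad\text{for every orthonormal family }(\mathbf y_k).\tag{15}$$

**Step 2: local convergence.** We claim that the iteration in step 3 of the algorithm satisfies

$$\zeta_i\le\frac1{168\kappa^3},\quad\mathrm{dist}(\mathbf v_0,\mathbf w_i)\le\frac1{3\kappa}\quad\Longrightarrow\quad\mathrm{dist}(\mathbf v,\mathbf w_i)\le56\kappa^2\zeta_i+\eta.\tag{16}$$

Suppose that an iterate $\mathbf y$ is at distance $\delta\le1/(3\kappa)$. Up to sign, $\mathbf y=a\mathbf w_i+\mathbf r$ with $\mathbf r\perp\mathbf w_i$, $\|\mathbf r\|\le\delta$ and $a^3\ge1/2$. Expand $\mathbf T(\mathbf y,\mathbf y,\mathbf y,\cdot)$ into eight terms. In the seven that contain $\mathbf w_i$, replace $\mathbf T[\mathbf w_i]$ by $\lambda_i\mathbf w_i^{\otimes3}$. This gives

$$\|\mathbf T(\mathbf y,\mathbf y,\mathbf y,\cdot)-\lambda_ia^3\mathbf w_i\|\le7\zeta_i+\delta^3.$$

The next distance is therefore at most

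$$4\kappa^2(7\zeta_i+\delta^3)\le28\kappa^2\zeta_i+\delta/2\le1/(3\kappa).$$

Iterating $d$ times proves (16).

**Step 3: most accepted vectors are correct.** By test (b), the accepted vectors are linearly independent, and Gram–Schmidt orthonormalization moves each by at most $2\alpha$. By (15), all but $C\eta N$ of them satisfy $\zeta(\mathbf v)\le5\alpha$. Call these vectors *regular*.

For a regular $\mathbf v$,

$$\max_i\langle\mathbf v,\mathbf w_i\rangle^2\ge\mathbf T_0(\mathbf v,\mathbf v,\mathbf v,\mathbf v)\ge\lambda-5\alpha\ge\frac1{4\kappa^2}.$$

Match $\mathbf v$ to a maximizing index $i$. Test (a) gives $\|\mathbf T_0[\mathbf v]-\lambda\mathbf v^{\otimes3}\|_F\le6\alpha$. Contracting with $\mathbf w_i$ and dividing by $|\langle\mathbf v,\mathbf w_i\rangle|$ yields

$$\|\lambda_i\mathbf w_i\mathbf w_i^T-\lambda\mathbf v\mathbf v^T\|_F\le12\kappa\alpha .$$

Multiplying by $\mathbf I-\mathbf v\mathbf v^T$ shows that $\mathrm{dist}(\mathbf v,\mathbf w_i)\le17\kappa^3\alpha$. Hence $\zeta_i\le39\kappa^3\alpha$. By the choice of $\alpha$ and test (a), both hypotheses of (16) hold. By test (b), different regular vectors are matched to different indices.

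Let $I$ be the set of matched indices. The form $\mathbf T(\mathbf v,\mathbf v,\mathbf v,\mathbf v)$ is 4-Lipschitz on the unit ball, so $|\lambda-\lambda_i|\le\zeta_i+4\,\mathrm{dist}(\mathbf v,\mathbf w_i)$. From (15) and (16),

$$\sum_{i\in I}\varepsilon_i^2\le C\eta N.\tag{17}$$

**Step 4: few basis vectors are missed.** Let $\boldsymbol\Pi$ project onto the span of all accepted vectors. For $i\in I$ we have $\|\boldsymbol\Pi\mathbf w_i\|^2\ge1-\varepsilon_i^2$. Therefore

$$\sum_{i\notin I}\|\boldsymbol\Pi\mathbf w_i\|^2\le\mathrm{rank}\,\boldsymbol\Pi-|I|+\sum_{i\in I}\varepsilon_i^2\le C\eta N.\tag{18}$$

Put $\theta=\alpha/1000$. By (2), we may assume $\eta\le\theta$. By (15), all but $C\eta N$ indices satisfy $\zeta_i\le\theta/\kappa^2$. Lemma 5.4, with $\mu=\lambda_i$, shows that with probability $0.99$ each such index has a candidate $\mathbf v_0$ within $10\theta$ of $\pm\mathbf w_i$.

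By (16), the resulting $\mathbf v$ is within $57\theta$ of $\pm\mathbf w_i$. It passes test (a), because $\mathrm{dist}(\mathbf v,\mathbf v_0)\le67\theta$, $|\lambda-\lambda_i|\le229\theta$, and

$$\|\mathbf T[\mathbf v]-\lambda\mathbf v^{\otimes3}\|_F\le\|\mathbf T[\mathbf v]-\lambda_i\mathbf v^{\otimes3}\|_F\le229\theta .$$

Thus $\mathbf v$ is accepted or fails test (b). In both cases $\|\boldsymbol\Pi\mathbf v\|\ge\alpha$, and so $\|\boldsymbol\Pi\mathbf w_i\|\ge\alpha/2$. By (18), at most $C\eta N$ such indices lie outside $I$.

We conclude that $N-|I|\le C\eta N$. Every $\varepsilon_i$ is at most $C$, so (17) completes the proof. ∎

### E. Identification of every basis vector

We set $C_2=6\kappa^2C_1$.

*Theorem 5.6:* Assume $1\le\Delta_i\le\kappa$, (A1), (A2), (2) and (D2). With probability at least $0.9$, the output of Algorithm 2 satisfies

$$\max_i\varepsilon_i^2\le C\eta .$$

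*Proof:* Suppose that the earlier rounds produced one estimate $\hat{\mathbf w}_j$ for each $j$ in a set $J$, with $\mathrm{dist}(\hat{\mathbf w}_j,\mathbf w_j)\le1/(3\kappa)$. We show that the next round finds a new index with error at most $C\sqrt\eta$. For small $\eta$, this maintains the hypothesis.

For $i\notin J$ we have $L^{(i)}\in\mathcal G$. Hence $\omega\le\lambda_*$, where $\lambda_*=\min_{i\notin J}\lambda_i$.

Now take any $L\in\mathcal G$. For $j\in J$, we have $u_j^2\preccurlyeq2\langle\hat{\mathbf w}_j,\mathbf u\rangle^2+1/(4\kappa^2)$. Multiply by $u_j^2$ and use the constraint in step 1. This gives $L(u_j^4)\le p_j/(2\kappa^2)$, and so $a_j\le-p_j/(2\kappa^2)$. By Lemma 5.3, $\sum_{j\in J}p_j\le2\kappa^2C_1\eta$.

Define the nonnegative numbers

$$D_i=|a_i|+S_i+\begin{cases}(\lambda_i-\lambda_*)p_i,&i\notin J,\\p_i,&i\in J.\end{cases}$$

Since $\sum_ip_i=1$, identity (12) gives

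$$\begin{aligned}\sum_iD_i&\le L(\|\mathbf u\|^4)-\lambda_*+2\sum_i\max(-a_i,0)+2\sum_{j\in J}p_j\\&\le L(\|\mathbf u\|^4)-\lambda_*+C_2\eta.\end{aligned}\tag{19}$$

In particular, $\lambda_*-C_2\eta\le\omega\le\lambda_*$.

**Step 3 of the algorithm succeeds.** For the minimizer $L$, (19) provides an index $i$ with $p_i>0$ and $D_i\le C_2\eta p_i$. For small $\eta$, this implies

$$i\notin J,\qquad\lambda_i\le\omega+2C_2\eta,\qquad\mu:=L(u_i^4)\ge p_i/(2\kappa^2).$$

The matrix $\mathbf T(\mathbf w_i,\mathbf w_i,\cdot,\cdot)=L(u_i^2\mathbf u\mathbf u^T)$ is positive semidefinite. Its $i$-th diagonal entry is $\mu$, and the others sum to $S_i\le C\eta\mu$. Its distance from $\mu\mathbf w_i\mathbf w_i^T$ is therefore at most $S_i+\sqrt{\mu S_i}\le\mu/100$.

By Lemma 5.4, except with probability $1/(100N)$, some candidate has $\langle\mathbf v,\mathbf w_i\rangle^2\ge0.9$. This candidate and $L'=L^{(i)}$ satisfy step 3.

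**Every outcome of step 3 is correct.** Let $p_i,S_i,D_i$ now refer to any $L'$ found in step 3. By (19), $\sum_iD_i\le3C_2\eta$. By (S4), the off-diagonal part of $L'(\mathbf u\mathbf u^T)$ has squared Frobenius norm at most $L'(1)\sum_iS_i\le C\eta$.

The matrix $L'(\mathbf u\mathbf u^T)$ has trace 1 and an eigenvalue of at least $0.9$. Hence some $p_k\ge0.8$, and the other diagonal entries are at most $0.2$. Because of this gap, the top eigenvector is within $C\sqrt\eta$ of $\pm\mathbf w_k$. Finally, $D_k\le3C_2\eta$ gives $k\notin J$ and $|\lambda_k-\omega|\le C\eta$.

A union bound over the $N$ rounds completes the proof. ∎

For small distortion, least squares improves the error and removes $\eta$ from the exponent.

*Corollary 5.7:* Assume $1\le\Delta_i\le\kappa$, (A1) and (A2). There is $K'=K'(\kappa,\rho)$ with the following property. Suppose that $P\ge N^{K'\sigma^2}$ and that (D2) holds with $0\le\eta\le1/(K'\sigma^4)$. Then, with probability at least $0.8$, one obtains $\max_i\varepsilon_i\le C(\eta+2^{-k})$ in time $kP^{O(1)}$, for any $k\ge1$. If $\eta=0$, the result is exact for some $k=O(\log P)$.

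*Proof:* Run Algorithm 2 with the distortion bound $1/(K'\sigma^4)$. Then $\mathbf y=\hat{\mathbf w}_i/\hat\Delta_i$ satisfies $\delta:=\|\mathbf y-\mathbf y_*\|\le C/(\sqrt{K'}\sigma^2)$, where $\mathbf y_*=\pm\mathbf w_i/\Delta_i$. Repeat the following $k$ times: put $m_j=\mathrm{round}\langle\mathbf y,\mathbf z_j\rangle$, and replace $\mathbf y$ by the least-squares solution of $\langle\mathbf y,\mathbf z_j\rangle=m_j$.

For unit $\mathbf v$, (A2) gives $\mathbb E\langle\mathbf v,\tilde{\mathbf x}\rangle^2\ge\rho/4$, and (A1) gives $\mathbb E\langle\mathbf v,\tilde{\mathbf x}\rangle^4\le16\sigma^4$. The proof of Lemma 5.2 also applies to $h=t^2$ and $h=t^4$. So, with probability $0.99$, the empirical versions are at least $\rho/8$ and at most $17\sigma^4$, for all unit $\mathbf v$.

Put $a=\langle\mathbf y-\mathbf y_*,\tilde{\mathbf x}_j\rangle$ and $b=\langle\mathbf y,\mathbf e_j\rangle$. Separating the cases $|a|\ge1/4$ and $|a|<1/4$, we find

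$$|m_j-\langle\mathbf y_*,\tilde{\mathbf x}_j\rangle|\le2|a+b|\,\mathbf 1\{|a+b|\ge1/2\}\le8a^2+4|b|.$$

Thus $m_j-\langle\mathbf y_*,\mathbf z_j\rangle$ has root mean square at most $C(\sigma^2\delta^2+\eta)$. For unit $\mathbf v$, the root mean square of $\langle\mathbf v,\mathbf z_j\rangle$ is at least $\sqrt{\rho/8}-\eta$. The new error is therefore at most $C(\sigma^2\delta^2+\eta)$. For large $K'$, this is at most $\delta/2+C\eta$ at every iteration.

Output $\mathbf y/\|\mathbf y\|$ and $1/\|\mathbf y\|$. If $\eta=0$, all $m_j$ are correct once $\delta<1/(2\kappa P\sqrt N)$, and the next iterate equals $\mathbf y_*$. ∎

## VI. LIMITS OF IDENTIFICATION

The tolerated distortion is optimal up to a constant factor. Take a white Gaussian source and unit step sizes, and let the processing restore the unquantized values of $k$ coefficients. Then $\|\mathbf e\|^2\le k/4$, and the law of the observations is unchanged when the corresponding $k$ basis vectors are rotated within their span.

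With $k=N$, the distortion $\eta=1/2$ erases the footprint. With $k=\lfloor4\eta^2N\rfloor$, fixed $\eta\le1/2$ and large $N$, no estimator can guarantee a mean squared error below a constant times $\eta^2$ under (D1).

We next consider the exponent $\sigma^2$. A *statistical query algorithm* accesses the observations only by choosing functions $F:\mathbb R^N\to[-1,1]$. For each one it receives $\mathbb EF(\mathbf z)$, up to an adversarial additive error bounded by a given *tolerance*.

*Theorem 6.1:* Fix $\eta\in(0,1)$ and $\gamma\ge\gamma_0(\eta)$. For all large $N$, there are an index law and a blockwise processing with the following properties.

(i) With unit step sizes and any $\mathbf W$, (A1) holds with $\sigma$ an absolute constant times $\gamma$, (A2) holds with $\rho=1/2$, and $\mathbb E\|\mathbf e\|^2\le\frac23\eta^2N$.

(ii) Let $\mathbf W$ be uniformly random. Any statistical query algorithm making at most $N^{\gamma^2/4}$ queries of tolerance $N^{-\gamma^2/4}$ can be forced to have $\min_i\varepsilon_i\ge1$, with probability tending to one as $N\to\infty$.

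*Proof:* **A scalar law.** Let $Y\sim\mathcal N(0,\gamma^2)$, with density $\varphi$. Norms of scalar functions refer to this law. Let $\beta=\eta^2/4$, and choose an even $m\in[3\gamma^2,4\gamma^2]$.

The periodic function $\psi(y)=\mathbf 1\{\|y\|_{\mathbb Z}\le\beta\}/(2\beta)$ has constant Fourier coefficient 1. Its other coefficients have modulus at most 1. The squared moduli of the Hermite coefficients of $e^{2\pi\mathrm ijY}$ form a Poisson law with mean $\Lambda=(2\pi j\gamma)^2$. This law gives mass at most $e^{m-\Lambda/2}$ to $\{0,\dots,m\}$.

For a polynomial $Q$ of degree at most $m$, Gaussian hypercontractivity gives $\|Q\|_4\le3^{m/2}\|Q\|_2$ [19]. By Hölder's inequality, $\|Q\|_2\le3^m\|Q\|_1$. For large $\gamma$ we therefore have

$$|\mathbb E(\psi(Y)-1)Q(Y)|\le3^m\sum_{j\ne0}e^{m/2-\pi^2j^2\gamma^2}\|Q\|_1\le\beta\|Q\|_1 .$$

By the Hahn–Banach theorem, there is a function $\xi$ with $|\xi|\le\beta$ such that $\mathbb E\,\xi Q=-(1-\beta)\mathbb E(\psi-1)Q$ for all these $Q$. By symmetrization we may take $\xi$ even. Put

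$$r=(1-\beta)\psi+\beta+\xi\ge0 .$$

Then $r\varphi$ is a symmetric probability density whose first $m$ moments equal those of $Y$.

**The coder.** Draw independent $y_1,\dots,y_N$. The last $\lceil\eta^2N\rceil$ have density $\varphi$, and the others have density $r\varphi$. Put $q_i=\mathrm{round}(y_i)$ and $\mathbf z=\sum_iy_i\mathbf w_i$. The processing draws $\mathbf z$ from its conditional law given $\mathbf q$.

Under $r\varphi$ we have $\mathbb E(y_i-q_i)^2\le\beta^2+\beta/2\le\beta$. Each of the last coordinates contributes at most $1/4$. This gives the distortion bound.

The integral of $r$ over each quantization cell lies in $[1-\beta,1+\beta]$. Thus the probability of a cell lies between $(1-\beta)\min\varphi$ and $(1+\beta)\max\varphi$, with the extrema taken over that cell. The $q_i$ are therefore independent, symmetric and $O(\gamma)$-sub-Gaussian. For large $\gamma$, the sum in (1) is at least $1/2$. This proves (i).

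**One query.** Fix $F$. Starting from $\mathcal N(0,\gamma^2\mathbf I)$, change the coefficient densities from $\varphi$ to $r\varphi$ one at a time. At step $i$, condition on $\mathbf w_1,\dots,\mathbf w_{i-1}$ and average $F$ over their coefficients. This leaves a function $\bar F$, bounded by 1, on a space of dimension $n\ge\eta^2N$. In this space $\mathbf w_i$ is a uniform unit vector.

Put $R_{\mathbf v}(\mathbf z)=r(\langle\mathbf v,\mathbf z\rangle)-1$. The expectation of $F$ changes by the Gaussian inner product $\langle\bar F,R_{\mathbf w_i}\rangle$. The Hermite coefficients $c_k$ of $r-1$ vanish for $k\le m$, and $|r-1|\le1/\beta$. Hence

$$|\langle R_{\mathbf v},R_{\mathbf v'}\rangle|=\Big|\sum_{k>m}c_k^2\langle\mathbf v,\mathbf v'\rangle^k\Big|\le\beta^{-2}\langle\mathbf v,\mathbf v'\rangle^m .$$

The quantity $\mathbb E_{\mathbf v}\langle\bar F,R_{\mathbf v}\rangle^2$ is at most the norm of the integral operator with kernel $\langle R_{\mathbf v},R_{\mathbf v'}\rangle$. By Schur's test, this norm is at most

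$$\beta^{-2}\,\mathbb E_{\mathbf v'}\langle\mathbf v,\mathbf v'\rangle^m\le\beta^{-2}(m/n)^{m/2}.$$

Summing over at most $N$ steps gives

$$\mathbb E_{\mathbf W}\big|\mathbb E[F(\mathbf z)\,|\,\mathbf W]-\mathbb E_{\mathcal N(0,\gamma^2\mathbf I)}F\big|=O_{\gamma,\eta}\big(N^{1-3\gamma^2/4}\big).$$

**All queries.** Answer every query with its Gaussian expectation. The resulting queries and output are independent of $\mathbf W$. By Markov's inequality and a union bound, some answer violates the tolerance with probability $O(N^{1-\gamma^2/4})$. This tends to zero for $\gamma>2$. Finally, with probability tending to one, $N$ unit vectors independent of $\mathbf W$ have inner product $o(1)$ with every $\mathbf w_i$. This proves (ii). ∎

## VII. CONCLUSIONS

We studied orthonormal coders with comparable step sizes, sub-Gaussian blocks and active indices. At any fixed dynamic range, their footprint remains readable in polynomial time after arbitrary processing whose root mean square error is a small constant fraction of a step. For this class of coders, this answers the question about noisy observations raised in [4].

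Three issues remain open. Under (D1), our mean squared error is $O(\eta)$, while the lower bound is of order $\eta^2$. Theorem 6.1 supports the exponent $\sigma^2$ only within the statistical query model. Finally, our results do not cover non-orthogonal or lapped transforms.
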